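\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RS}{\mathit{RS}}
\newcommand{\Def}{\mathrm{Def}}

\begin{document}

\title[Rough sets defined by an equivalence and a compatible tolerance]
{A short proof that rough sets defined by an equivalence and a compatible tolerance form a complete lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $E$ be an equivalence and $T$ a tolerance on a set $U$ such that $E \circ T \subseteq T$.
J{\"a}rvinen, Kov{\'a}cs and Radeleczki proved that the rough sets $(X_E,X^T)$, where $X \subseteq U$, form a
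complete lattice, and they determined its joins and meets. We give a short proof of this theorem which uses no
earlier result on rough sets. Both formulas follow from one lemma, which exhibits the greatest rough set below a
pair $(A,B)$ such that $A$ is a union of $E$-classes and $A^T \subseteq B$. As an application, we determine for
every such $T$ when the rough sets form a complete sublattice of the product of the lattices of lower and upper
approximations.
\end{abstract}

\maketitle

\section{Introduction}

In Z.~Pawlak's rough set theory \cite{Pawl82}, an equivalence $E$ tells which objects of a universe $U$ cannot be
told apart, and a subset of $U$ is described by two approximations. These make sense for any binary relation $R$
on $U$. Writing $R(x) = \{ y \in U \mid x \, R \, y\}$, the \emph{lower} and \emph{upper approximations} of
$X \subseteq U$ are
\[
X_R = \{ x \in U \mid R(x) \subseteq X \} \quad \text{and} \quad
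X^R = \{ x \in U \mid R(x) \cap X \neq \emptyset \}.
\]

For an equivalence $E$, J.~Pomyka{\l}a and J.A.~Pomyka{\l}a \cite{PomPom88} showed that the pairs $(X_E,X^E)$ form
a complete lattice under coordinatewise unions and intersections. M.~Gehrke and E.~Walker \cite{GehWal92}
described this lattice as a product of two- and three-element chains, and P.~Pagliani \cite{Pagl97} characterized
its elements by means of the singleton $E$-classes. Completeness persists for quasiorders \cite{JRV09}. It may
fail for a \emph{tolerance}, that is, a reflexive and symmetric relation; see \cite{Jarv07,JarRad14}.

J.~J{\"a}rvinen, L.~Kov{\'a}cs and S.~Radeleczki \cite{JKR19} combined an equivalence $E$ with a tolerance $T$ which
is \emph{$E$-compatible}, meaning that $x \, E \, y$ and $y \, T \, z$ imply $x \, T \, z$. They studied the set of
\emph{rough sets}
\[ \RS(E,T) = \{ (X_E,X^T) \mid X \subseteq U \}, \]
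ordered by inclusion in both coordinates. Their main result \cite[Theorem~3.1]{JKR19} states that $\RS(E,T)$ is a
complete lattice and gives formulas for all joins and meets. Rough sets based on several relations are studied
further in \cite{JKR19b,JarRad20}.

The only proof of this theorem that we have seen is the original one. It obtains the join from the theorem of
Pomyka{\l}a and Pomyka{\l}a. For the meet, it checks by case distinctions that an auxiliary pair satisfies
Pagliani's conditions, applies Pagliani's theorem, and then shows that the resulting rough set is the greatest
lower bound.

We prove the same theorem, for an arbitrary set $U$, from the definitions. If $A$ is a union of $E$-classes and
$A^T \subseteq B$, then a greatest rough set below $(A,B)$ can be written down at once. Taking for $(A,B)$ the
coordinatewise intersection of a family of rough sets gives its meet, and taking the coordinatewise union gives its
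join. The two quoted theorems are not needed, and they reappear as the case $T = E$.

The ingredients have earlier sources. Realizing a rough set by picking one element from each boundary class is the
classical device for equivalences; cf.\ \cite{PomPom88,GehWal92}. Our maximality argument is a shortened form of
the last step of the proof in \cite{JKR19}, and deducing completeness from greatest elements below given ones is the
usual argument for interior operators \cite{DavPri02}. The simplification comes from treating a general pair $(A,B)$,
so that one construction serves for both operations, and from writing the auxiliary set in a form which leaves no
cases to check.

Section~\ref{Sec:Compatible} derives the elementary facts that we use, and Section~\ref{Sec:Lattice} contains the
proof. Section~\ref{Sec:Further}, on which the proof does not depend, extends the sublattice criterion of
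\cite{JKR19} from tolerances induced by irredundant coverings to all $E$-compatible tolerances. It also recovers the
result of \cite{JKR19} on regular double $p$-algebras.

\section{Approximations defined by compatible tolerances} \label{Sec:Compatible}

From now on, $E$ is an equivalence and $T$ is an $E$-compatible tolerance on $U$. We write $X^c = U \setminus X$,
and the intersection of the empty family is $U$.

A set is \emph{$E$-definable} if it is a union of $E$-classes. The family $\Def(E)$ of these sets is closed under
complements and arbitrary unions and intersections. The set $X_E$ is the union of the classes included in $X$, and
$X^E$ is the union of the classes meeting $X$. The elements whose class is a singleton form the $E$-definable set
\[ \Sigma_E = \{ x \in U \mid E(x) = \{x\} \}, \]
and clearly $X \cap \Sigma_E \subseteq X_E$ for every $X \subseteq U$.

Since $T$ is symmetric, $X^T = \bigcup_{x \in X} T(x)$. Hence $X \mapsto X^T$ preserves inclusions and unions, and
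\begin{equation} \label{Eq:Galois}
X^T \subseteq B \iff X \subseteq B_T .
\end{equation}
If $x \, E \, y$, then compatibility gives $T(y) \subseteq T(x)$, and $y \, E \, x$ gives the reverse inclusion. So
$T(x)$ depends only on the $E$-class of $x$. It follows that for all $B,X \subseteq U$,
\begin{equation} \label{Eq:Classes}
B_T \in \Def(E) \quad \text{and} \quad (X^E)^T = X^T .
\end{equation}

\section{The complete lattice of rough sets} \label{Sec:Lattice}

We begin with the lemma from which both lattice operations are obtained.

\begin{lemma} \label{Lem:Greatest}
Let $A \in \Def(E)$ and $A^T \subseteq B \subseteq U$, and put
\[ D = A \cup (B_T \setminus \Sigma_E). \]
Then $(A,D^T)$ is the greatest element of $\RS(E,T)$ below $(A,B)$.
\end{lemma}

\begin{proof}
By \eqref{Eq:Classes}, $D \setminus A$ is a union of non-singleton $E$-classes. Let $Y$ consist of $A$ together with
one element from each of these classes. Then $Y_E = A$ and $Y^E = D$, so $Y^T = D^T$ by \eqref{Eq:Classes}. Thus
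$(A,D^T) \in \RS(E,T)$. This pair is below $(A,B)$, because $A^T \subseteq B$ and $(B_T)^T \subseteq B$.

If $(Z_E,Z^T) \leq (A,B)$, then $Z \cap \Sigma_E \subseteq Z_E \subseteq A$, and $Z \subseteq B_T$ by
\eqref{Eq:Galois}. Hence $Z \subseteq D$ and $(Z_E,Z^T) \leq (A,D^T)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.1]{JKR19}}] \label{Thm:Main}
For any equivalence $E$ and any $E$-compatible tolerance $T$ on $U$, the ordered set $\RS(E,T)$ is a complete
lattice. For every family $\mathcal{H}$ of subsets of $U$,
\begin{align}
\bigvee_{X \in \mathcal{H}} (X_E,X^T)
 &= \Big( \bigcup_{X \in \mathcal{H}} X_E, \ \bigcup_{X \in \mathcal{H}} X^T \Big), \label{Eq:Join} \\
\bigwedge_{X \in \mathcal{H}} (X_E,X^T)
 &= \Big( \bigcap_{X \in \mathcal{H}} X_E, \
    \Big( \Big( \bigcap_{X \in \mathcal{H}} (X^T)_T \Big) \setminus \Sigma_E(\mathcal{H}) \Big)^T \Big),
    \label{Eq:Meet}
\end{align}
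where
\[
\Sigma_E(\mathcal{H}) =
\Big( \Big( \bigcap_{X \in \mathcal{H}} (X^T)_T \Big) \setminus \bigcap_{X \in \mathcal{H}} X_E \Big) \cap \Sigma_E .
\]
\end{theorem}

\begin{proof}
Each pair $(A,B) = (X_E,X^T)$ satisfies $A \in \Def(E)$ and $A^T \subseteq B$. These two conditions are preserved by
coordinatewise unions and intersections, so Lemma~\ref{Lem:Greatest} applies to both.

Let $(A,B)$ be the coordinatewise union of the pairs $(X_E,X^T)$, where $X \in \mathcal{H}$. The greatest rough set
below $(A,B)$ is above each of these pairs, so it equals $(A,B)$. Thus $(A,B) \in \RS(E,T)$, which proves
\eqref{Eq:Join}.

Now let $(A,B)$ be their coordinatewise intersection. Their lower bounds are the rough sets below $(A,B)$, so their
meet is $(A,D^T)$. This is \eqref{Eq:Meet}, because $A \subseteq B_T = \bigcap_{X \in \mathcal{H}} (X^T)_T$ and
therefore
\[
D = A \cup (B_T \setminus \Sigma_E) = B_T \setminus \big( (B_T \setminus A) \cap \Sigma_E \big)
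  = B_T \setminus \Sigma_E(\mathcal{H}). \qedhere
\]
\end{proof}

The lemma also tells which pairs are rough sets.

\begin{corollary} \label{Cor:Pairs}
A pair $(A,B)$ of subsets of $U$ belongs to $\RS(E,T)$ if and only if $A \in \Def(E)$ and
$B = (A \cup (B_T \setminus \Sigma_E))^T$.
\end{corollary}

\begin{proof}
Either condition implies $A \in \Def(E)$ and $A^T \subseteq B$. By Lemma~\ref{Lem:Greatest}, each of them then says
that $(A,B)$ is the greatest rough set below itself.
\end{proof}

For $T = E$, the condition says that $A,B \in \Def(E)$, $A \subseteq B$ and $B \cap \Sigma_E \subseteq A$. This is
Pagliani's characterization. It is preserved by coordinatewise unions and intersections, which gives the
completeness theorem of Pomyka{\l}a and Pomyka{\l}a.

\begin{remark}
The choice of $Y$ in Lemma~\ref{Lem:Greatest} uses the axiom of choice, which enters the original proof through the
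quoted theorems. Some form of it is unavoidable. Suppose that every $E$-class has two elements and that the rough
sets $(\{x\}_E,\{x\}^E) = (\emptyset,E(x))$, where $x \in U$, have a join $(Y_E,Y^E)$ in $\RS(E,E)$. Then $Y^E = U$.
For each $x$, the rough set $(E(x)^c,U)$ of $\{x\}^c$ is an upper bound, so $Y_E = \emptyset$. Hence $Y$ contains
exactly one element of each class. Theorem~\ref{Thm:Main} therefore implies choice for families of two-element sets,
which ZF, if consistent, does not prove \cite[Chapter~5]{Jech73}.
\end{remark}

\section{Further consequences for $\RS(E,T)$} \label{Sec:Further}

Let $\wp(U)^T = \{ X^T \mid X \subseteq U \}$. This family is closed under unions, and by \eqref{Eq:Galois}, its
greatest member included in a set $B$ is $(B_T)^T$. So it is a complete lattice, in which a subfamily with
intersection $B$ has the meet $(B_T)^T$. We put $\Sigma_T = \{ x \in U \mid T(x) = \{x\} \}$.

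\begin{theorem} \label{Thm:Sublattice}
For any $E$-compatible tolerance $T$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $\RS(E,T)$ is a complete sublattice of $\Def(E) \times \wp(U)^T$.
\item For each $x \in \Sigma_E \setminus \Sigma_T$, the set $T(x)$ is a union of sets $T(y)$ with
$y \notin \Sigma_E$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): Let $x \in \Sigma_E \setminus \Sigma_T$. The rough sets of $\{x\}$ and $\{x\}^c$ are
$(\{x\},T(x))$ and $(\{x\}^c,U)$. Their meet in the product is $(\emptyset,T(x))$, and by (a) it equals $(Y_E,Y^T)$
for some $Y$. Then $Y \cap \Sigma_E \subseteq Y_E = \emptyset$ and $T(x) = \bigcup_{y \in Y} T(y)$.

(b)$\Rightarrow$(a): Joins agree by \eqref{Eq:Join}. Let $(A,B)$ be the coordinatewise intersection of the pairs
$(X_E,X^T)$, where $X \in \mathcal{H}$, and let $D$ be as in Lemma~\ref{Lem:Greatest}. The meets in $\RS(E,T)$ and in
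the product are $(A,D^T)$ and $(A,(B_T)^T)$. Since $D \subseteq B_T$, it suffices to show that $T(x) \subseteq D^T$
for all $x \in B_T \setminus D$.

Such an $x$ lies in $\Sigma_E \setminus A$, so $x \notin X$ for some $X \in \mathcal{H}$. As
$x \in B \subseteq X^T$, we have $x \notin \Sigma_T$. By (b), $T(x)$ is a union of sets $T(y)$ with
$y \notin \Sigma_E$. Each of them satisfies $T(y) \subseteq T(x) \subseteq B$, so $y \in D$. Hence
$T(x) \subseteq D^T$.
\end{proof}

A covering $\mathcal{C}$ of $U$ \emph{induces} $T$ if $T = \bigcup_{K \in \mathcal{C}} K \times K$. It is
\emph{irredundant} if each $K \in \mathcal{C}$ has a \emph{private} element $k$, one lying in no other member of
$\mathcal{C}$. A \emph{block} of $T$ is a maximal set of pairwise $T$-related elements. If $\mathcal{C}$ induces $T$
and $k$ is a private element of $K$, then $T(k) = K$, and so $K$ is a block. We can now recover
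\cite[Theorem~4.1 and Lemma~4.4]{JKR19}.

\begin{corollary} \label{Cor:Covering}
If the $E$-compatible tolerance $T$ is induced by an irredundant covering $\mathcal{C}$, then conditions {\rm (a)}
and {\rm (b)} of Theorem~\ref{Thm:Sublattice} are equivalent to each of the following:
\begin{enumerate}
\item[\rm (c)] Whenever $x \in \Sigma_E \setminus \Sigma_T$, some $y \notin \Sigma_E$ satisfies
$T(y) \subseteq T(x)$.
\item[\rm (d)] Whenever $x \in \Sigma_E \setminus \Sigma_T$ and $T(x)$ is a block, some $y \notin \Sigma_E$
satisfies $T(y) = T(x)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $T(x) \neq \emptyset$, (b) implies (c). If $T(x)$ is a block and $T(y) \subseteq T(x)$, then $y \in T(x)$ gives
$T(x) \subseteq T(y)$, so (c) implies (d).

Assume (d) and let $x \in \Sigma_E \setminus \Sigma_T$. The set $T(x)$ is the union of those $K \in \mathcal{C}$ which
contain $x$. Take such a $K$ and a private element $k$ of it, so that $K = T(k)$. Here $k \notin \Sigma_T$, for
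otherwise $x = k \in \Sigma_T$. Thus either $k \notin \Sigma_E$ or (d) applies to $k$. In both cases $K = T(y)$ for
some $y \notin \Sigma_E$, and (b) follows.
\end{proof}

\begin{example}
For general $E$-compatible tolerances, (c) is weaker than (b). Let the $E$-classes be $\{1,2\}$, $\{3\}$, $\{4,5\}$,
$\{6,7\}$, and let $T$ be induced by the sets $\{1,2,3\}$, $\{3,4,5\}$, $\{4,5,6,7\}$. Then $T$ is $E$-compatible,
$\Sigma_E = \{3\}$ and $\Sigma_T = \emptyset$. The elements $y \neq 3$ with $T(y) \subseteq T(3)$ are $1$ and $2$, so
(c) holds. But $T(1) = T(2) = \{1,2,3\} \neq T(3)$, so (b) fails.
\end{example}

A bounded lattice is a \emph{double $p$-algebra} if for each element $a$ there are a greatest $a^*$ with
$a \wedge a^* = 0$ and a least $a^+$ with $a \vee a^+ = 1$. It is \emph{regular} if $a^*$ and $a^+$ together
determine $a$. The next statement is also due to J{\"a}rvinen, Kov{\'a}cs and Radeleczki
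\cite[Proposition~4.5 and Theorem~4.7]{JKR19}.

\begin{corollary} \label{Cor:Regular}
Let the $E$-compatible tolerance $T$ be induced by an irredundant covering $\mathcal{C}$, and assume the equivalent
conditions {\rm (a)--(d)}. Then $\RS(E,T)$ is a completely distributive regular double $p$-algebra, in which
\[ (A,B)^* = \big( ((B^c)^T)_T, (B^c)^T \big) \quad \text{and} \quad (A,B)^+ = \big( A^c, (A^c)^T \big). \]
\end{corollary}

\begin{proof}
The members of $\wp(U)^T$ are exactly the unions of subfamilies of $\mathcal{C}$, and the private elements in such a
union determine the subfamily. So $\wp(U)^T$ is isomorphic to the power set of $\mathcal{C}$. The complement of $B$ in
this lattice is the union of the members of $\mathcal{C}$ not included in $B$, that is, $B' = (B^c)^T$. Since
$\Def(E)$ is also isomorphic to a power set, (a) gives complete distributivity.

The two displayed pairs are the rough sets of the $E$-definable sets $(B')_T$ and $A^c$. The first coordinate of a
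rough set is included in the second, so (a) and \eqref{Eq:Galois} give for all $Z \subseteq U$,
\begin{align*}
(A,B) \wedge (Z_E,Z^T) = (\emptyset,\emptyset) &\iff Z^T \subseteq B' \iff (Z_E,Z^T) \leq ((B')_T,B'), \\
(A,B) \vee (Z_E,Z^T) = (U,U) &\iff A^c \subseteq Z_E \iff (A^c,(A^c)^T) \leq (Z_E,Z^T).
\end{align*}
This proves the formulas. Finally, $(A,B)^+$ determines $A$, while $(A,B)^*$ determines $B'$ and hence $B$.
\end{proof}

\section*{Concluding remarks}

The proof explains why the formulas for joins and meets look so different. In both cases we pass from a
coordinatewise bound to the greatest rough set below it. For a union this changes nothing. For an intersection
$(A,B)$, the available elements are those of $B_T$, but an element with a singleton $E$-class cannot be used unless
it already lies in $A$, since it would enter the lower approximation. The set $\Sigma_E(\mathcal{H})$ consists of
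exactly these unusable elements.

\end{document}
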